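\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\def\A{{\bm A}}\def\B{{\bm B}}\def\C{{\bm C}}\def\D{{\bm D}}\def\G{{\bm G}}
\def\H{{\bm H}}\def\I{{\bm I}}\def\J{{\bm J}}\def\K{{\bm K}}\def\L{{\bm L}}
\def\N{{\bm N}}\def\O{{\bm O}}\def\P{{\bm P}}\def\Q{{\bm Q}}\def\R{{\bm R}}
\def\S{{\bm S}}\def\T{{\bm T}}\def\V{{\bm V}}\def\W{{\bm W}}
\def\BSigma{{\bm\Sigma}}
\def\E{\mathbb{E}}
\def\st{\le_{\mathrm{st}}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Cov}{Cov}

\title{Symmetric Envelopes for\\ Nonsymmetric Determinantal Point Processes}
\author{Claude}
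\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A determinantal point process (DPP) with a symmetric kernel selects items that repel each other, whereas a nonsymmetric DPP (NDPP) can also make items attract. Han et al.\ reduce NDPP sampling to the symmetric case by rejection, at a cost of $U$ proposals per sample, where $U$ can be exponential in the kernel rank. We prove that the two models are much closer than this cost suggests. For every NDPP whose kernel has a positive semidefinite symmetric part, we construct two symmetric DPPs whose samples $X_-,X_+$ can be coupled with an exact NDPP sample $Y$ so that $X_-\subseteq Y\subseteq X_+$ and $\E\,2^{|X_+\setminus X_-|/2}\le U$. Thus one proposal always contains an exact sample, and on average at most $2\log_2U$ of its items have to be deleted. For every skew-symmetric spectrum, the expected gap is within a factor $1+\sqrt2$ of the best possible worst-case guarantee. The main tool is an extension to nonsymmetric kernels of the stochastic domination theorem of Lyons and of Borcea, Br\"and\'en and Liggett. The two symmetric kernels are explicit and cheap to compute, while the coupling is shown only to exist.
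\end{abstract}

\section{Introduction}

A determinantal point process (DPP) draws a subset of $M$ items with probability proportional to a principal minor of a kernel matrix. With a symmetric kernel it is a standard model of diversity \citep{kt12}, but it cannot express that two items tend to occur together. Nonsymmetric DPPs (NDPPs) add a skew-symmetric term to the kernel for this purpose \citep{g19,g21}. They thereby lose negative dependence, on which much of the symmetric theory rests.

\citet{h22} connect the two models. They show that the principal minors of an NDPP kernel are bounded by those of an explicit symmetric kernel, so that a symmetric DPP can serve as a proposal for rejection sampling. The expected number $U$ of proposals is unbounded in general. Under an orthogonality constraint on a kernel with components of rank $K$, it is at most $(1+\omega)^{K/2}$, where $\omega\le1$ depends on the skew-symmetric spectrum.

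Rejection discards a whole proposal even if only one of its items is at fault. We ask whether a \emph{single} draw from a symmetric DPP can always contain an exact NDPP sample, and how many items must then be removed. This is a question of stochastic domination, and it requires comparing the probabilities of all increasing events. Our contributions are listed below and summarized in Table~\ref{tab:summary}.

\begin{itemize}
\item Loewner monotonicity (Section~\ref{sec:loewner}): If two NDPP marginal kernels differ by a symmetric positive semidefinite matrix, then their samples can be nested. The case of two symmetric kernels is the classical theorem of \citet{l03} and \citet{bbl09}.
\item Symmetric envelopes (Section~\ref{sec:envelopes}): Every NDPP sample lies between samples of two explicit symmetric DPPs. These differ in at most $K$ items, and in at most $2\log_2U$ items on average. No orthogonality or conditioning assumption is needed. This is our main result, Theorem~\ref{thm:main}.
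\item Optimality and consequences (Section~\ref{sec:optimal}): For every skew-symmetric spectrum there is a kernel for which no negatively correlated envelopes, determinantal or not, improve our gap by more than a factor $1+\sqrt2$. Bounds on monotone statistics of symmetric DPPs transfer to NDPPs.
\end{itemize}

For example, a kernel that needs $10^{10}$ proposals per sample has envelopes that differ in fewer than $67$ items on average, whatever the value of $M$. These are structural results. We do not give an efficient rule for choosing the deleted items, and we do not claim a faster sampler.

\begin{table}[t]
\centering
\caption{Expected cost of obtaining one exact NDPP sample from a symmetric DPP. $K$ bounds the rank of the skew-symmetric part. The first row is an algorithm, and the second is a coupling.}
\label{tab:summary}
\medskip
\small
\begin{tabular}{lccc}
\toprule
\textbf{Method} & \textbf{Draws} & \textbf{Discarded (any kernel)} & \textbf{Discarded (orthogonal)}\\
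\midrule
Rejection \citep{h22} & $U$ & $U-1$ sets & $\le(1+\omega)^{K/2}$ sets\\
Deletion (Theorem~\ref{thm:main}) & $1$ & $\le\min\{K,\,2\log_2U\}$ items & $\le\omega K$ items\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\textbf{Notation.} All matrices are real. Let $[M]=\{1,\dots,M\}$, and let $\L_Y$ be the principal submatrix of $\L$ indexed by $Y$. We write $\sym(\L)=(\L+\L^\top)/2$ and $|\A|=(\A^\top\A)^{1/2}$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. The Loewner order $\preceq$ is used only between symmetric matrices, and PSD means symmetric positive semidefinite.

\textbf{Kernels.} Throughout, an \emph{NDPP kernel} is a matrix $\L=\S+\A$ with $\S$ PSD and $\A$ skew-symmetric. It defines the distribution $\Pr(Y)=\det(\L_Y)/\det(\I+\L)$. The low-rank form of \citet{g21} has $\S=\V\V^\top$ and $\A=\B(\D-\D^\top)\B^\top$ with $\V,\B\in\mathbb R^{M\times K}$. If $\V^\top\B=0$, the model is called an orthogonal NDPP (ONDPP).

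\textbf{Marginalizing.} The marginal kernel $\K=\I-(\I+\L)^{-1}$ satisfies $\Pr(E\subseteq Y)=\det(\K_E)$. We call a matrix $\K$ \emph{admissible} if $\|\I-2\K\|\le1$. For $y=(\I+\L)x$ we have
\[
\|y\|^2-\|(\I-2\K)y\|^2=4x^\top\L x .
\]
So the marginal kernels of NDPP kernels are exactly the admissible $\K$ with $\I-\K$ invertible. Admissible matrices form a convex set that contains $0$, and they have norm at most $1$. Every admissible $\K$ is therefore a limit of the marginal kernels $(1-\epsilon)\K$, and it defines a distribution $\mu_\K$ with inclusion probabilities $\det(\K_E)$. A symmetric $\Q$ is admissible exactly when $0\preceq\Q\preceq\I$. If $Y\sim\mu_\K$, then $[M]\setminus Y\sim\mu_{\I-\K}$ and $Y\cap E\sim\mu_{\K_E}$ \citep[Proposition 1.5]{p24}.

\textbf{Domination.} A set function $f$ is increasing if $f(Y)\le f(X)$ whenever $Y\subseteq X$. We write $\mu\st\nu$ if $\E_\mu f\le\E_\nu f$ for every increasing $f$. By \citet{s65}, this holds if and only if $Y\sim\mu$ and $X\sim\nu$ can be coupled so that $Y\subseteq X$ always.

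\textbf{Intuition.} Take two items, $\S=0$, and $\A_{1,2}=\sigma$. The sample contains both items with probability $\sigma^2/(1+\sigma^2)$ and is otherwise empty. Under a symmetric DPP the items are negatively correlated. To cover the pair when $\sigma$ is small, it must therefore contain about $2\sigma$ items on average. We show that this price, up to a constant, suffices for all kernels, even when the attracting directions are spread over all the items and interact with $\S$.

\subsection{Related Work}

\textbf{Sampling.} The proposal kernel of \citet{h22} is $\widehat\L=\S+|\A|$. They prove $\det(\L_Y)\le\det(\widehat\L_Y)$, so rejection sampling uses on average
\begin{equation}\label{eq:U}
U=\frac{\det(\I+\S+|\A|)}{\det(\I+\S+\A)}
\end{equation}
proposals. Let $\pm\mathrm i\sigma_j$, with $\sigma_j>0$, be the nonzero eigenvalues of $\A$, and set
\[
w(\sigma)=\frac{2\sigma}{1+\sigma^2},\qquad \omega=\frac2K\sum_jw(\sigma_j).
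\]
For ONDPPs they show that $U=\prod_j(1+w(\sigma_j))\le(1+\omega)^{K/2}$. Without orthogonality, $U$ is unbounded even for two items: take $\S=\diag(\sigma^2,0)$ and $\A_{1,2}=\sigma\to\infty$. The proposal need not dominate the NDPP either. For $\S=0$ and $\A_{1,2}=1$, it contains both items with probability $1/4$, against $1/2$ for the NDPP.

Markov chain samplers for NDPPs are studied by \citet{asv21} and \citet{h22b}. Domain sparsification reduces size-$k$ NDPP sampling to random domains of $M^{1/2}\mathrm{poly}(k)$ items \citep{advy22,a26}. That reduction is algorithmic, but its domains grow with $M$.

\textbf{Domination.} For symmetric kernels, $0\preceq\Q\preceq\Q'\preceq\I$ implies $\mu_\Q\st\mu_{\Q'}$ \citep{l03,bbl09}. The survey of \citet[Section 2.4]{l14} asks for further sufficient conditions for domination. \citet{lgd20} sample a symmetric DPP by thinning a dominating Bernoulli process. Outside the symmetric case, \citet{t20} shows that the analogous nesting fails for biorthogonal ensembles, and \citet{p24} extends other basic properties of DPPs to nonsymmetric kernels. We know of no earlier domination theorem that covers all NDPP kernels.

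We borrow two ideas. One is the exterior algebra description of increasing events in \citet{l03}. The other is induction on a positively correlated item, which is due to \citet{fm92} and is also used by \citet{l03}.

\section{Loewner Monotonicity}\label{sec:loewner}

The most direct extension of the symmetric theorem is false. For $\S=0$ and $\A_{1,2}=1$, adding $s>0$ to $\L_{2,2}$ lowers the probability of item $1$ from $1/2$ to $1/(2+s)$. Monotonicity does hold for the marginal kernel.

\begin{theorem}\label{thm:loewner}
Let $\K$ and $\K'$ be admissible. If $\K'-\K$ is PSD, then $\mu_\K\st\mu_{\K'}$.
\end{theorem}

\noindent\textit{Proof sketch}: The expectation of $f$ is a polynomial in $\K$. Its slope in a direction $vv^\top$ is unchanged when $\K$ is compressed to the orthogonal complement of $v$. After this compression, adding a multiple of $vv^\top$ to $\K$ amounts to adding a multiple of $vv^\top$ to $\L$. We then write principal minors as sums of squared Pfaffians. The update acts on the vector of Pfaffians by exterior multiplication with $v$. For a unit vector $v$ this operator is a contraction, and it only adds items, so the slope is nonnegative for increasing $f$. The full proof is in Appendix~\ref{app:loewner}.

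\medskip
Admissibility cannot be weakened to the requirement that both kernels define distributions. The marginal kernel $\left[\begin{smallmatrix}1/2&2\\0&1/2\end{smallmatrix}\right]$ describes two independent fair coins. Adding a small $\epsilon>0$ to every entry gives another valid distribution, in which both items appear with probability only $1/4-\epsilon$.

\section{Symmetric Envelopes}\label{sec:envelopes}

Theorem~\ref{thm:loewner} leaves the skew-symmetric part of $\K$ unchanged, so it cannot reach a symmetric kernel by itself. We use it to enlarge the symmetric part first. A second comparison then removes the skew-symmetric part at a small cost.

\subsection{A Criterion for Domination}

\begin{theorem}\label{thm:criterion}
Let $\K=\P+\C$ be admissible, with $\P$ symmetric and $\C$ skew-symmetric, and let $0\preceq\Q\preceq\I$.
\begin{enumerate}
\item[(a)] If some symmetric $\R\preceq\P$ satisfies $\begin{bmatrix}\R-\Q&\C\\ \C^\top&\I-\R\end{bmatrix}\succeq0$, then $\mu_\Q\st\mu_\K$.
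\item[(b)] If some symmetric $\R\succeq\P$ satisfies $\begin{bmatrix}\R&\C\\ \C^\top&\Q-\R\end{bmatrix}\succeq0$, then $\mu_\K\st\mu_\Q$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch}: Theorem~\ref{thm:loewner} compares $\K$ with $\R+\C$. In (a), the block inequality implies that the $\L$-kernel of $\Q$ lies below the symmetric part of the $\L$-kernel of $\R+\C$. This relation orders the marginals and is preserved by conditioning on an item, so the Feder--Mihail induction applies. Taking complements gives (b). The full proof is in Appendix~\ref{app:criterion}.

\medskip
The freedom to choose $\R\ne\P$ is essential. For invertible $\R$, part (b) requires $\Q\succeq\R+\C^\top\R^{-1}\C$. If $\S=0$ and $\A$ is invertible, the choice $\R=\P$ forces $\Q=\I$, however small $\A$ is. For $\|\A\|\le1$, the choice $\R=|\C|$ allows $\Q=2|\C|$.

\subsection{Envelope DPP Construction}

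Given $\L=\S+\A$, we normalize the skew-symmetric part by the symmetric one:
\[
\T=(\I+\S)^{-1/2},\qquad \K_0=\I-\T^2,\qquad \BSigma=|\T\A\T| .
\]
Here $\K_0$ is the marginal kernel of the symmetric DPP with kernel $\S$. The nonzero eigenvalues of $\BSigma$ come in equal pairs. Let $\tau_1,\dots,\tau_m$ list one from each pair, so that $2m=\rank(\A)$. Define
\[
\big(h_-(\tau),\,h_+(\tau)\big)=
\begin{cases}
\big(0,\ w(\tau)\big)&\text{if }0\le\tau\le1,\\
\big(1-w(\tau),\ 1\big)&\text{if }\tau>1 .
\end{cases}
\]
The \emph{envelopes} of the NDPP are the symmetric DPPs with marginal kernels
\begin{equation}\label{eq:envelopes}
\Q_\pm=\K_0+\T\,h_\pm(\BSigma)\,\T .
\end{equation}
They satisfy $\K_0\preceq\Q_-\preceq\Q_+\preceq\I$.

For a low-rank kernel, the matrices $\S,\A,\K_0,\BSigma$ and $\Q_\pm$ all vanish on the orthogonal complement of the column space of $[\V\ \B]$. Hence $\Q_\pm$ have rank at most $2K$. Working in an orthonormal basis of that column space gives their eigendecompositions in $O(MK^2)$ time. Each envelope can then be sampled in time logarithmic in $M$ by tree-based sampling \citep{gkmv19,h22}.

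\subsection{Number of Deleted Items}

\begin{theorem}\label{thm:main}
Let $\L=\S+\A$ be any NDPP kernel, with marginal kernel $\K$. There is a coupling of $X_-\sim\mu_{\Q_-}$, $Y\sim\mu_\K$ and $X_+\sim\mu_{\Q_+}$ in which
\[
X_-\subseteq Y\subseteq X_+
\]
always holds, and the gap $\Delta=|X_+\setminus X_-|$ has the following properties.
\begin{enumerate}
\item[(i)] $\Delta\le\rank(\A)$ always.
\item[(ii)] $\E\Delta\le2\sum_{j=1}^mw(\tau_j)$. For an ONDPP, $\E\Delta=\omega K$.
\item[(iii)] $\E\,2^{\Delta/2}\le\prod_{j=1}^m(1+w(\tau_j))\le U$, with $U$ as in \eqref{eq:U}.
\end{enumerate}
In particular, $\E\Delta\le2\log_2U$, and $\Pr(\Delta\ge2\log_2U+2s)\le2^{-s}$ for all $s\ge0$.
\end{theorem}

\noindent\textit{Proof sketch}: We add $M$ auxiliary items so that $\K_0$ becomes a projection. The hypotheses of Theorem~\ref{thm:criterion} are invariant under orthogonal changes of basis, so they reduce to scalar identities for each $\tau_j$. On the enlarged ground set, the sizes of the two envelopes differ from a common integer by sums of independent Bernoulli variables with means $w(\tau_j)$. This controls the gap under any nested coupling. The full proof is in Appendix~\ref{app:main}.

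\section{Optimality and Consequences}\label{sec:optimal}

We call a random set $X$ \emph{negatively correlated} if $\Pr(i,j\in X)\le\Pr(i\in X)\Pr(j\in X)$ for all $i\ne j$. Every symmetric DPP has this property.

\begin{prop}\label{prop:lower}
For any $\sigma_1,\dots,\sigma_{K/2}>0$ there is an ONDPP with this skew-symmetric spectrum for which the following holds. Let $Y$ be its sample and $X_\pm$ its envelopes. If $Z_-\subseteq Y\subseteq Z_+$ and each of $Z_-,Z_+$ is negatively correlated, then
\[
\E|Z_+\setminus Z_-|\ge\frac{\omega K}{1+\sqrt2}
\qquad\text{and}\qquad
\E|Z_+\setminus Y|\ge\frac25\,\E|X_+\setminus Y| .
\]
\end{prop}

The proof is in Appendix~\ref{app:lower}. So $\omega K$, which appears in \citet{h22} through the analysis of one sampler, determines up to a constant the worst-case cost of enclosing an ONDPP between repulsive models.

Theorem~\ref{thm:main} also transfers guarantees from symmetric DPPs. Since $\K_0\preceq\Q_-$, we obtain the following.

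\begin{corollary}\label{cor:transfer}
For every NDPP kernel and every increasing $f$,
\[
\E_{\mu_{\K_0}}f\le\E_{\mu_{\Q_-}}f\le\E_{\mu_\K}f\le\E_{\mu_{\Q_+}}f .
\]
If adding an item changes $f$ by at most $1$, the second and fourth terms differ by at most $2\log_2U$.
\end{corollary}

In particular, an NDPP sample can be coupled to contain a sample of the DPP with kernel $\S$. Adding a skew-symmetric part therefore never worsens the distribution of a loss that decreases as items are added, such as a covering radius or a Nystr\"om approximation error.

Finally, we can compare NDPPs whose skew-symmetric parts differ.

\begin{corollary}\label{cor:two}
Let $\K=\P+\C$ and $\K'=\P'+\C'$ be admissible, split into symmetric and skew-symmetric parts. If $\P'-\P\succeq2|\C|+2|\C'|$, then $\mu_\K\st\mu_{\K'}$.
\end{corollary}

The proof is in Appendix~\ref{app:criterion}.

\section{Conclusion}

We extended the domination theorem for DPPs to nonsymmetric kernels, and used it to enclose every NDPP between two symmetric DPPs. The number of items that separate them is at most logarithmic in the cost of rejection sampling. The main limitation is that the coupling comes from Strassen's theorem, and we do not know how to realize it in polynomial time. The optimal constant is also open. The kernels in Proposition~\ref{prop:lower} suggest asking whether every ONDPP satisfies $\mu_\K\st\mu_{|\K|}$, which would give the best possible upper envelope for those kernels.

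\appendix

\section{Matrix Facts}

\textbf{Bordering.} For a square matrix $\G$, a vector $v$ and a scalar $t$,
\begin{equation}\label{eq:border}
\det(\G+tvv^\top)=\det\begin{bmatrix}1&tv^\top\\-v&\G\end{bmatrix}
=\det(\G)+t\det\begin{bmatrix}0&v^\top\\-v&\G\end{bmatrix}.
\end{equation}
The first equality is a Schur complement, and the second is linearity in the first row.

\textbf{Block form of admissibility.} Let $\R$ be symmetric and $\C$ skew-symmetric. With $u=y-x$ and $v=y+x$, direct expansion gives
\begin{align}
\begin{bmatrix}x\\y\end{bmatrix}^\top
\begin{bmatrix}\R&\C\\ \C^\top&\I-\R\end{bmatrix}
\begin{bmatrix}x\\y\end{bmatrix}
&=\|y\|^2-u^\top(\R+\C)v \label{eq:form}\\
&=\tfrac14\Big(\|u\|^2+\|v\|^2+2u^\top\big(\I-2(\R+\C)\big)v\Big).\nonumber
\end{align}
Hence $\R+\C$ is admissible if and only if this block matrix is PSD.

\textbf{Polar decomposition.} A skew-symmetric $\G$ can be written as $\J|\G|$, with $\J$ orthogonal and commuting with $|\G|$. Indeed, in the block-diagonal normal form of $\G$, take $\J$ to be a quarter turn on each $2$-by-$2$ block and the identity on the null space. For nonnegative functions $a,b$ and $c=\sqrt{ab}$, we then have
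\begin{equation}\label{eq:polar}
\begin{bmatrix}a(|\G|)&\J\,c(|\G|)\\ c(|\G|)\,\J^\top&b(|\G|)\end{bmatrix}\succeq0 .
\end{equation}
This matrix is obtained from $\left[\begin{smallmatrix}\I&\J\\ \J^\top&\I\end{smallmatrix}\right]\succeq0$ by multiplying on both sides by $\diag\big(a(|\G|),b(|\G|)\big)^{1/2}$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:loewner}}\label{app:loewner}

\begin{lemma}\label{lem:down}
Let $\mathcal D$ be a family of subsets of $[M]$ that is closed under taking subsets, and put $Z(\L)=\sum_{Y\in\mathcal D}\det(\L_Y)$. For every NDPP kernel $\L$ and every $v\in\mathbb R^M$,
\[
Z(\L+vv^\top)\le(1+\|v\|^2)\,Z(\L).
\]
\end{lemma}

\begin{proof}
First suppose that $\L$ is skew-symmetric. On the Euclidean space of real functions on subsets of $[M]$, define
\[
(c_i\phi)(Y)=\begin{cases}(-1)^{|\{j\in Y:\,j<i\}|}\,\phi(Y\setminus\{i\})&\text{if }i\in Y,\\0&\text{otherwise.}\end{cases}
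\]
These are the exterior multiplication operators. The operators $c_ic_i^\top$ and $c_i^\top c_i$ project onto the sets that contain $i$ and omit $i$, respectively. For $i\ne j$, both $c_ic_j^\top$ and $c_j^\top c_i$ replace $j$ by $i$, with opposite signs. Thus $c_v=\sum_iv_ic_i$ satisfies $c_vc_v^\top+c_v^\top c_v=\|v\|^2\I$, and so $\|c_v\|\le\|v\|$.

Let $\psi(Y)=\Pf(\L_Y)$, with $\psi(\emptyset)=1$ and $\psi(Y)=0$ for odd $|Y|$. Then $\det(\L_Y)=\psi(Y)^2$. Expansion along the first row shows that the skew-symmetric matrix $\left[\begin{smallmatrix}0&v_Y^\top\\-v_Y&\L_Y\end{smallmatrix}\right]$ has Pfaffian $(c_v\psi)(Y)$. By \eqref{eq:border},
\[
\det\big((\L+vv^\top)_Y\big)=\psi(Y)^2+(c_v\psi)(Y)^2 .
\]
Let $\Pi$ be multiplication by the indicator of $\mathcal D$. Since $\mathcal D$ is closed under taking subsets, $\Pi c_v=\Pi c_v\Pi$. Therefore
\[
Z(\L+vv^\top)=\|\Pi\psi\|^2+\|\Pi c_v\Pi\psi\|^2\le(1+\|v\|^2)\|\Pi\psi\|^2=(1+\|v\|^2)Z(\L).
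\]

In general, write $\L=\A+\V\V^\top$ with $\V\in\mathbb R^{M\times r}$. For any $M$-by-$M$ matrix $\G$, a Schur complement followed by expansion of the identity block gives
\[
\det\big((\G+\V\V^\top)_Y\big)
=\det\begin{bmatrix}\G_Y&\V_{Y,:}\\-\V_{Y,:}^\top&\I_r\end{bmatrix}
=\sum_{E}\det\left(\begin{bmatrix}\G&\V\\-\V^\top&0\end{bmatrix}_{Y\cup E}\right),
\]
where $E$ ranges over the subsets of $\{M+1,\dots,M+r\}$. Use this with $\G=\A$ and with $\G=\A+vv^\top$. The claim becomes the skew-symmetric case for the matrix $\left[\begin{smallmatrix}\A&\V\\-\V^\top&0\end{smallmatrix}\right]$, the vector $(v,0)$, and the family of all $Y\cup E$ with $Y\in\mathcal D$. This family is closed under taking subsets.
\end{proof}

Every set function has an expansion $f(Y)=\sum_{E\subseteq Y}\hat f(E)$. Define the polynomial
\[
F(\K)=\sum_{E\subseteq[M]}\hat f(E)\det(\K_E).
\]
For admissible $\K$ it equals $\E_{\mu_\K}f$.

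\begin{lemma}\label{lem:slope}
If $f$ is increasing, $\K$ is admissible and $\G$ is PSD, then $\frac{d}{dt}F(\K+t\G)\big|_{t=0}\ge0$.
\end{lemma}

\begin{proof}
The derivative is linear in $\G$ and in $f$, and it vanishes for constant $f$. So we may assume that $\G=vv^\top$ with $\|v\|=1$, and that $f=1-\mathbf 1_{\mathcal D}$ with $\mathcal D$ closed under taking subsets. By \eqref{eq:border}, the function $t\mapsto F(\K+tvv^\top)$ is affine, with slope
\[
g(\K)=\sum_E\hat f(E)\det\begin{bmatrix}0&v_E^\top\\-v_E&\K_E\end{bmatrix}.
\]
Row and column operations show that $g$ is unchanged when any matrix $vx^\top+yv^\top$ is added to $\K$. In particular,
\[
g(\K)=g(\K^{(v)}),\qquad\text{where }\K^{(v)}=(\I-vv^\top)\K(\I-vv^\top).
\]
The matrix $\K^{(v)}$ is admissible, because
\[
\I-2\K^{(v)}=vv^\top+(\I-vv^\top)(\I-2\K)(\I-vv^\top)
\]
is an orthogonal direct sum of two contractions.

For $0<\epsilon<1$, the matrix $\H=(1-\epsilon)\K^{(v)}$ is the marginal kernel of an NDPP kernel $\L$, and $\L v=\L^\top v=0$. Consequently $\L+vv^\top$ has marginal kernel $\H+\frac12vv^\top$, and $\det(\I+\L+vv^\top)=2\det(\I+\L)$. Lemma~\ref{lem:down} gives
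\[
\tfrac12\,g(\H)=F(\H+\tfrac12vv^\top)-F(\H)=\frac{Z(\L)}{\det(\I+\L)}-\frac{Z(\L+vv^\top)}{2\det(\I+\L)}\ge0 .
\]
Letting $\epsilon\to0$ yields $g(\K^{(v)})\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loewner}]
The segment from $\K$ to $\K'$ consists of admissible matrices. For increasing $f$, Lemma~\ref{lem:slope} with $\G=\K'-\K$ shows that $F$ is nondecreasing along it.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:criterion} and Corollary~\ref{cor:two}}\label{app:criterion}

\begin{lemma}\label{lem:fm}
Suppose that $\N$ is symmetric and $0\prec\N\preceq\sym(\L)$. Let $\Q$ and $\K$ be the marginal kernels of $\N$ and $\L$. Then $\mu_\Q\st\mu_\K$.
\end{lemma}

\begin{proof}
We use induction on $M$, the case $M=0$ being trivial. Let $f$ be increasing, $X\sim\mu_\Q$ and $Y\sim\mu_\K$.

\emph{Choosing an item.} The marginal kernel of $e^s\N$ has derivative $\Q-\Q^2\succeq0$ at $s=0$. The expectation of $f$ under the kernel $e^s\N$ has derivative $\sum_i\Cov(\mathbf 1_{i\in X},f(X))$ there. This sum is nonnegative by Lemma~\ref{lem:slope}. Since $0<\Q_{i,i}<1$ for all $i$, some item $i$ satisfies
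\[
\alpha:=\E[f(X)\mid i\in X]\ \ge\ \beta:=\E[f(X)\mid i\notin X].
\]

\emph{Comparing marginals.} Let $x=(\I+\L)^{-1}e_i$, so that $x_i=x^\top(\I+\L)x$. Then
\[
1-\K_{i,i}=2x_i-x^\top(\I+\L)x\le2x_i-x^\top(\I+\N)x\le\big[(\I+\N)^{-1}\big]_{i,i}=1-\Q_{i,i},
\]
where the second inequality follows by maximizing over $x$. Thus $\K_{i,i}\ge\Q_{i,i}$.

\emph{Conditioning.} Conditioning on the absence of $i$ deletes its row and column from $\L$ and $\N$, which preserves the hypothesis. Conditioning on its presence replaces them by the Schur complements $\L/i$ and $\N/i\succ0$. Extend any $z\in\mathbb R^{[M]\setminus\{i\}}$ to $\bar z\in\mathbb R^M$ with $(\L\bar z)_i=0$, which is possible since $\L_{i,i}>0$. Then
\[
z^\top(\L/i)z=\bar z^\top\L\bar z\ge\bar z^\top\N\bar z\ge z^\top(\N/i)z ,
\]
because the last expression is the minimum of the quadratic form of $\N$ over all extensions of $z$. So the hypothesis is preserved in this case too.

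Applying the induction hypothesis to both conditional distributions gives
\[
\E f(Y)\ge\beta+\K_{i,i}(\alpha-\beta)\ge\beta+\Q_{i,i}(\alpha-\beta)=\E f(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(a) Put $\K'=\R+\C$. Since $\Q\succeq0$, the hypothesis and \eqref{eq:form} show that $\K'$ is admissible. Theorem~\ref{thm:loewner} gives $\mu_{\K'}\st\mu_\K$. It remains to prove $\mu_\Q\st\mu_{\K'}$.

For $0<\epsilon<1/2$, replace $\K'$ and $\Q$ by $(1-2\epsilon)\K'+\epsilon\I$ and $(1-2\epsilon)\Q+\epsilon\I$. This multiplies the block matrix by $1-2\epsilon$ and adds $\diag(0,\epsilon\I)$, so it stays PSD. Domination is preserved in the limit $\epsilon\to0$. We may therefore assume that $\Q\succ0$, that $\H=\I-\Q\succ0$, and that $\G=\I-\K'$ is invertible.

In the notation of \eqref{eq:form}, we have $u^\top v=\|y\|^2-\|x\|^2$ and $u=v-2x$. The block inequality thus says that, for all $x$ and $v$,
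\[
0\le\|y\|^2-u^\top\K'v-x^\top\Q x=x^\top\H x-2x^\top\G v+v^\top\G v .
\]
Taking $v=\G^{-1}z$ and $x=\H^{-1}z$ gives $z^\top\G^{-1}z\ge z^\top\H^{-1}z$ for all $z$. Hence $\L=\G^{-1}-\I$ and $\N=\H^{-1}-\I$ satisfy $0\prec\N\preceq\sym(\L)$. Their marginal kernels are $\K'$ and $\Q$, so Lemma~\ref{lem:fm} applies.

(b) Apply (a) to $\I-\K$, $\I-\Q$ and $\I-\R$. The required block matrix is $\left[\begin{smallmatrix}\Q-\R&\C^\top\\ \C&\R\end{smallmatrix}\right]$, which is the given one with its blocks exchanged. We obtain $\mu_{\I-\Q}\st\mu_{\I-\K}$, and taking complements reverses the order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $\Q=\P+2|\C|$ and $\Q'=\P'-2|\C'|$. Admissibility gives $\P\succeq0$ and $\P'\preceq\I$, so $0\preceq\Q\preceq\Q'\preceq\I$. By \eqref{eq:polar} with $a(t)=b(t)=t$, Theorem~\ref{thm:criterion}(b) applies to $\K$ and $\Q$ with $\R=\P+|\C|$. Likewise, Theorem~\ref{thm:criterion}(a) applies to $\K'$ and $\Q'$ with $\R=\P'-|\C'|$. Together with Theorem~\ref{thm:loewner}, this gives $\mu_\K\st\mu_\Q\st\mu_{\Q'}\st\mu_{\K'}$.
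\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Normal form.} Write $\T\A\T=\J\BSigma$ with $\J$ orthogonal and commuting with $\BSigma$. Set
\[
p(\tau)=\frac{\tau^2}{1+\tau^2},\qquad c(\tau)=\frac{\tau}{1+\tau^2},
\]
so that $w=2c$ and $c^2=p(1-p)$. Since $(\T\A\T)^2=-\BSigma^2$, the marginal kernel of $\T\A\T$ is
\[
\W=\I-(\I+\T\A\T)^{-1}=p(\BSigma)+\J c(\BSigma).
\]
The two terms are its symmetric and skew-symmetric parts. From $\I+\L=\T^{-1}(\I+\T\A\T)\T^{-1}$ we obtain $\K=\K_0+\T\W\T$.

\textbf{Auxiliary items.} The matrices $\T$ and $\K_0$ commute and satisfy $\T^2+\K_0=\I$. Hence
\[
\O=\begin{bmatrix}\K_0^{1/2}&\T\\ \T&-\K_0^{1/2}\end{bmatrix}
\]
is orthogonal. For an $M$-by-$M$ matrix $\G$, let $\Phi(\G)=\O\diag(\I,\G)\O^\top$. If $\G$ is admissible, then so is $\Phi(\G)$. The upper left block of $\Phi(\G)$ is $\K_0+\T\G\T$. Thus $\Phi(\W)$ and $\Phi(h_\pm(\BSigma))$ define distributions on subsets of $[2M]$ whose restrictions to $[M]$ are $\mu_\K$ and $\mu_{\Q_\pm}$.

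\textbf{The coupling.} Define
\[
(r_-,r_+)=(p,\,c)\ \text{ on }[0,1],\qquad (r_-,r_+)=(1-c,\,p)\ \text{ on }(1,\infty).
\]
In both ranges, $r_-\le p\le r_+$ and
\[
(r_--h_-)(1-r_-)=c^2=r_+(h_+-r_+),
\]
with all four factors nonnegative. By \eqref{eq:polar}, both
\[
\begin{bmatrix}(r_--h_-)(\BSigma)&\J c(\BSigma)\\ c(\BSigma)\J^\top&(1-r_-)(\BSigma)\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}r_+(\BSigma)&\J c(\BSigma)\\ c(\BSigma)\J^\top&(h_+-r_+)(\BSigma)\end{bmatrix}
\]
are PSD. Apply Theorem~\ref{thm:criterion} to $\Phi(\W)$, with $\R=\Phi(r_\mp(\BSigma))$ and $\Q=\Phi(h_\mp(\BSigma))$ in parts (a) and (b), respectively. After an orthogonal change of basis, the block matrix in (a) is the direct sum of the first matrix above and a zero matrix. The block matrix in (b) is the direct sum of the second and $\diag(\I,0)$. Therefore
\[
\mu_{\Phi(h_-(\BSigma))}\st\mu_{\Phi(\W)}\st\mu_{\Phi(h_+(\BSigma))} .
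\]
Strassen's theorem gives a nested coupling for each inequality. Draw $Y'\sim\mu_{\Phi(\W)}$, and then draw $X'_-$ and $X'_+$ from their conditional laws given $Y'$ under these couplings. Then $X'_-\subseteq Y'\subseteq X'_+$. Intersecting all three sets with $[M]$ gives $X_-\subseteq Y\subseteq X_+$ with the required laws, and
\[
\Delta\le|X'_+|-|X'_-| .
\]

\textbf{Size of the gap.} The size of a symmetric DPP sample is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of the marginal kernel \citep{hkpv06}. Put
\[
n_0=M+2\,|\{j:\tau_j>1\}|,\qquad N_+=|X'_+|-n_0,\qquad N_-=n_0-|X'_-| .
\]
Then $N_+$ is distributed as a sum of independent Bernoulli variables, two of mean $w(\tau_j)$ for each $\tau_j\le1$. The same holds for $N_-$, with two of mean $w(\tau_j)$ for each $\tau_j>1$. Hence $\Delta\le N_++N_-\le2m$, which is (i). By the Cauchy--Schwarz inequality,
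\[
\E\,2^{\Delta/2}\le\big(\E\,2^{N_+}\cdot\E\,2^{N_-}\big)^{1/2}=\prod_{j=1}^m\big(1+w(\tau_j)\big),
\]
which is the first inequality in (iii).

Since $h_+-h_-=w$ and $\T^2\preceq\I$,
\[
\E\Delta=\tr(\Q_+-\Q_-)=\tr\big(\T^2w(\BSigma)\big)\le2\sum_{j=1}^mw(\tau_j).
\]
For an ONDPP we have $\S\A=0$, so $\T$ is the identity on the column space of $\A$. Then $\BSigma=|\A|$, the inequality is an equality, and $\E\Delta=2\sum_jw(\sigma_j)=\omega K$. This proves (ii).

\textbf{Comparison with the rejection rate.} Let $\H=\T|\A|\T$. By \eqref{eq:polar}, $\left[\begin{smallmatrix}|\A|&\A\\ \A^\top&|\A|\end{smallmatrix}\right]\succeq0$. Multiply on both sides by $\diag(\T,\T)$ and add $\left[\begin{smallmatrix}\I&\J\\ \J^\top&\I\end{smallmatrix}\right]$ to obtain
\[
\begin{bmatrix}\I+\H&\J(\I+\BSigma)\\(\I+\BSigma)\J^\top&\I+\H\end{bmatrix}\succeq0 .
\]
Its Schur complement gives $\I+\H\succeq(\I+\BSigma)\J^\top(\I+\H)^{-1}\J(\I+\BSigma)$. Taking determinants yields $\det(\I+\H)\ge\det(\I+\BSigma)=\prod_j(1+\tau_j)^2$. Therefore
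\[
U=\frac{\det(\I+\H)}{\det(\I+\T\A\T)}\ge\prod_{j=1}^m\frac{(1+\tau_j)^2}{1+\tau_j^2}=\prod_{j=1}^m\big(1+w(\tau_j)\big).
\]
This completes (iii). The last two statements of the theorem follow from Jensen's and Markov's inequalities. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\A$ have the block $\left[\begin{smallmatrix}0&\sigma_j\\-\sigma_j&0\end{smallmatrix}\right]$ on items $\{2j-1,2j\}$ for each $j\le K/2$, and zeros elsewhere. Let $\V$ be supported on the remaining items, so that the kernel is orthogonal. Fix one pair $\{a,b\}$, with parameter $\sigma$, and put $s=\sigma/\sqrt{1+\sigma^2}$ and $t=1/\sqrt{1+\sigma^2}$. Then $w(\sigma)=2st$. The sample $Y$ contains both items with probability $s^2$ and neither with probability $t^2$.

Since $Z_+\supseteq Y$ is negatively correlated, $\Pr(a\in Z_+)\Pr(b\in Z_+)\ge s^2$. By the AM--GM inequality,
\[
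\E|Z_+\cap\{a,b\}|\ge2s .
\]
The complement of $Z_-$ is also negatively correlated, and it contains both items with probability at least $t^2$. Hence $\E|Z_-\cap\{a,b\}|\le2-2t$. The pair therefore contributes to $\E|Z_+\setminus Z_-|$ at least
\[
2(s+t-1)=2\big(\sqrt{1+w(\sigma)}-1\big)=\frac{2w(\sigma)}{1+\sqrt{1+w(\sigma)}}\ge\frac{2w(\sigma)}{1+\sqrt2}.
\]
Summing over the pairs proves the first claim.

For the second claim, the pair contributes at least $2(s-s^2)$ to $\E|Z_+\setminus Y|$. It contributes exactly $2(h_+(\sigma)-s^2)$ to $\E|X_+\setminus Y|$, and the unpaired items contribute nothing to that expectation. If $\sigma\le1$, the ratio of the latter contribution to the former bound is $(2t-s)/(1-s)$. This is at most $5/2$, because $2t+\frac32s\le\frac52$ by the Cauchy--Schwarz inequality. If $\sigma>1$, the ratio is $1+1/s\le1+\sqrt2<5/2$. Summing over the pairs finishes the proof. \qed

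\end{document}
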